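# Samples as Surrogates: What Should a Model Report When Its Predictions Will Be Recalibrated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recalibrated prediction-powered inference (RePPI) makes optimal use of a given prediction. We ask which prediction it should be given. A model holds a calibrated distribution over $C$ labels and must report one of $K$ symbols, without knowing the downstream population or estimand. The *price* of its reporting rule is the worst-case relative increase in the asymptotic variance of RePPI. We determine the optimal price, with exact constants, as $C\to\infty$. When $\log K=o(C)$, it is optimal to report $B$ independent draws from the model, and the price is $(\sqrt{B(1+r)}+\sqrt r)^{-2}$, where $r$ is the ratio of labeled to unlabeled data. For fixed $B$, no encoding improves on $B$ draws until it is within a bounded number of bits of fitting $B+1$. Throughout this range, deterministic rules are in the worst case as bad as reporting nothing. When $\log K$ is proportional to $C$, plain sampling stops being optimal, and the price is given by a rate–distortion function for unbiased channels. We also give finite-$C$ results for decoding temperature and for binary and ordered outcomes.

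## 1 Introduction

Many predictions are produced once and analyzed many times. A model assigns occupation codes to résumés, diagnoses to clinical notes, or species to photographs, and its output enters studies that the developers never see. Prediction-powered inference (PPI) combines such output with a small labeled sample to give valid conclusions (Angelopoulos et al., 2023). The output is often discrete: a label, a short list, or a label with a confidence grade.

### 1.1 Choosing the Surrogate Before the Study

Ji, Lei and Zrnic (2025) view predictions as surrogate outcomes and identify discreteness as one of three main reasons to recalibrate them; see also Hofer et al. (2024). Their estimator, RePPI, attains the smallest asymptotic variance available from a given prediction.

Recalibration changes what makes a prediction good. It no longer has to resemble the outcome, or even take values in the same set. Only its information content matters, so a hash or a quantized embedding is as admissible as the most likely label. Among all outputs of a given size, which one serves every later study best?

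### 1.2 The Price of Discreteness: A Lesson from Multiple Imputation

Statistical agencies facing unknown future analyses release several random imputations of each missing value (Rubin, 1987). We show that this practice is optimal among all encodings over a very wide range of output sizes, and we find where the range ends.

- **Short outputs.** With $o(C)$ bits for $C$ possible labels, independent draws from the model attain the exact minimax price (Theorem 1).
- **Long outputs.** With a fixed number of bits per label, a different construction does strictly better. We identify its price and prove that no rule improves on it (Theorem 2).
- **Deterministic outputs.** Every deterministic rule with $o(C)$ bits is constant on some population in which the model explains almost all of the variance (Theorem 3).

## 2 A Review of Recalibrated PPI and the Reporting Problem

### 2.1 Recalibrated PPI

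The target is $\theta^\star=\arg\min_\theta \mathbb E[\ell_\theta(X,Y)]$. There are $n$ labeled and $N$ unlabeled observations, with $n/N\to r$. We allow $r=0$, the limit of abundant unlabeled data. Let $H_{\theta^\star}$ be the Hessian of the population loss, and put $\psi=H_{\theta^\star}^{-1}\nabla\ell_{\theta^\star}(X,Y)$, which we assume is square integrable.

Suppose a variable $V$ containing $X$ is observed for all units. With consistent recalibration, RePPI has asymptotic covariance
$$
\Sigma(V)=\frac{1}{1+r}\Big\{r\operatorname{Cov}(\psi)+\mathbb E\operatorname{Cov}(\psi\mid V)\Big\} \tag{1}
$$
(Ji et al., 2025, Theorems 1 and 2). This is also the efficiency bound given $V$ (Robins et al., 1994; Xu et al., 2025). Our results concern the quantity (1).

### 2.2 Reporting Rules and Their Price

Let $Y\in[C]=\{1,\dots,C\}$. From $X$ and unstructured data $W$, a model computes a probability vector $p$ on $[C]$. A *rule with $K$ levels* reports
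$$\hat Y=q(p,U)\in[K],$$
where $q$ is measurable and $U$ is an independent random seed, drawn afresh for each unit. The analyst may see $U$ at no cost. Hiding $U$ can only increase (1), so our lower bounds also cover private randomization. A rule is *deterministic* if it ignores $U$.

A *calibrated study* consists of a loss and a law of $(X,p,Y)$ with $\mathbb P(Y=y\mid X,p)=p_y$. The law of $(X,p)$ is unrestricted. The *price* $\mathcal E_r(q)$ is the smallest $\varepsilon\in[0,\infty]$ such that
$$
\Sigma(X,U,\hat Y)\preceq(1+\varepsilon)\,\Sigma(X,p)\quad\text{in every calibrated study.}
$$
Let $\mathcal E_r^\star(C,K)$ be its infimum over rules with $K$ levels. Reporting nothing has price $1/r$.

For $g:[C]\to\mathbb R$, write $p(g)$ and $\operatorname{Var}_p(g)$ for its mean and variance under $p$. Logarithms are natural unless a base is shown. All proofs are in the appendices.

**Lemma 1.** *With the supremum over all laws of $p$ and all $g$, and with $0/0=0$,*
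$$
\mathcal E_r(q)=\sup\frac{\mathbb E\operatorname{Var}\{p(g)\mid U,\hat Y\}}{r\operatorname{Var}\{p(g)\}+(1+r)\,\mathbb E\operatorname{Var}_p(g)}. \tag{2}
$$

### 2.3 Connection to Earlier Work and Our Contribution

Within PPI, Zhang, Zhang and He (2026) compare the efficiency available from a full predictive distribution with that from a point summary. Wang and Li (2026) compare probability vectors with hard labels. Cowen-Breen et al. (2026) allocate a budget optimally among given predictors. These works take the form of the prediction as given, whereas we optimize over all outputs of a given size.

The closest mathematical work is in one-way communication complexity, where sampling is a standard way to convey an expectation (Kremer et al., 1999). Gopalan et al. (2025) show that additive error $\epsilon$ requires $\Omega(\epsilon^{-2}\log C)$ bits, even for parity functions. Sampling is therefore optimal up to a constant factor. They also separate deterministic from randomized protocols. We go further in two ways.

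1. **Exact constants.** A constant-factor bound cannot decide between five draws and a top-five list. We obtain the exact price at every $r$ and, for fixed $B$, the threshold size up to an additive constant number of bits. The proof uses the density-restoring partition of Göös, Pitassi and Watson (2020).
2. **The regime beyond sampling.** We find the exact price when the number of bits is proportional to $C$. The upper bound uses channel simulation by rejection sampling (Bennett et al., 2002; Harsha et al., 2010). The lower bound extracts an *unbiased* scalar channel from an arbitrary rule, using the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012).

## 3 Our Results: Optimal Discrete Predictions

### 3.1 Optimality of Sampling

The *$B$-sample rule* reports the multiset of $B$ independent draws from $p$. It has $\binom{C+B-1}{B}$ levels. Its guarantee follows from the classical linear Bayes formula (Bühlmann, 1967).

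**Proposition 1.** *The $B$-sample rule has price at most*
$$\varepsilon_B=\big(\sqrt{B(1+r)}+\sqrt r\big)^{-2}.$$

The proof uses only a linear function of the gradient averaged over the draws. The matrix tuning step of RePPI is thus enough to attain this guarantee. Our first main result says that no other encoding can improve it, however flexibly the output is recalibrated.

**Theorem 1.** *Fix $r\ge0$ and let $C\to\infty$.*

*(a) If $B\ge1$ is fixed and $\binom{C+B-1}{B}\le K=o(C^{B+1})$, then $\mathcal E_r^\star(C,K)\to\varepsilon_B$.*

*(b) If $\log K\sim B\log(C/B)$, where $B\to\infty$ and $B=o(C)$, then*
$$\mathcal E_r^\star(C,K)\sim\varepsilon_B\sim\frac1{(1+r)B}.$$

For example, suppose 10% of the data are labeled, so that $r=1/9$. Reporting nothing can multiply the variance by 10. One draw multiplies it by at most 1.52, and five draws by at most 1.14. For large $C$, a single draw is as good in the worst case as any label accompanied by a confidence grade with $o(C)$ levels.

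Part (a) has a counterpart that needs no calibration, and so covers modality mismatch and distribution shift. Let $(X,Y,\omega)$ have an arbitrary joint law. Here $Y$ is any outcome, and $\omega$ is the model's distribution over $m$ categories, with entries that are multiples of a fixed $1/s_0$. Let $\Sigma_B$ be (1) when $V$ consists of $X$ and $B$ draws from $\omega$.

In practice the model uses finer labels and does not know how a study will group them. A *refinement* is a map $G:[C]\to[m]$ together with a random distribution $p$ on $[C]$ whose image under $G$ is $\omega$, with $p$ independent of $(X,Y)$ given $\omega$. In every refinement, $B$ draws from $p$ give covariance at most $\Sigma_B$.

**Proposition 2.** *Fix the study above and $B$. For any rules with $K=o(C^{B+1})$ levels, there are refinements in which*
$$\operatorname{Tr}\Sigma(X,U,\hat Y)\ge\operatorname{Tr}\Sigma_B-o(1).$$

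### 3.2 Beyond Sampling: An Optimal Construction for Long Outputs

Let $\mu$ be a finitely supported law on $[0,\infty)$ with mean one, and let $\xi\sim\mu$. A channel from $\xi$ to a real variable $\hat\xi$ is *unbiased* if $\mathbb E[\hat\xi\mid\xi]=\xi$. With $I$ denoting mutual information, define
$$
D_\mu(b)=\inf\big\{D\ge0:\ \text{some unbiased channel has } I(\xi;\hat\xi)\le b\text{ and }\operatorname{Var}(\hat\xi\mid\xi)\le D\xi\big\},
$$
and set $D(b)=\sup_\mu D_\mu(b)$.

**Theorem 2.** *Fix $r\ge0$. If $C\to\infty$ and $(\log K)/C\to b\in(0,\infty)$, then*
$$
\mathcal E_r^\star(C,K)\sim\frac{D(b)}{(1+r)\,C}.
$$
*The function $D$ is positive, finite and convex. Moreover, $D(b)\le(e^{b-1}-1)^{-2}$ for $b>1$, and $D(b)<1/\beta$ for every $b>0$, where $\beta>0$ solves $(1+\beta)\log(1+\beta)-\beta\log\beta=b$.*

About $\beta C$ draws fit into $K$ levels, so the last inequality says that the sampling guarantee is strictly suboptimal for every $b>0$. The range $\log K=o(C)$ in Theorem 1 is therefore sharp.

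Algorithm 1 attains the limit as its parameter $\epsilon$ tends to zero. It takes time exponential in $C$ and serves to show attainability.

> **Algorithm 1: Reporting through an unbiased channel**
>
> **Step 1:** Draw $M=\lceil C^{3/2}\rceil$ labels from $p$, with empirical distribution $\tilde p$. Put $\xi_y=C\tilde p_y$, and let $\mu$ be the empirical law of $\xi_1,\dots,\xi_C$.
>
> **Step 2:** Take an unbiased channel $(Q_x)$, fixed in advance for each $\mu$, with information at most $b-3\epsilon$ and variance at most $D'x$ at input $x$. Here $D'=D(b-3\epsilon)+\epsilon$. Let $\bar Q$ be its output law and put $\rho(z)=\prod_y(dQ_{\xi_y}/d\bar Q)(z_y)$.
>
> **Step 3:** Put $\Gamma=e^{(b-2\epsilon)C}$ and $\mathcal G=\{z:\rho(z)\le\Gamma,\ \sum_yz_y\ge(1-\epsilon)C\}$. From an unused part of the seed, generate $\lceil C\Gamma\rceil$ independent candidates $z\sim\bar Q^{\otimes C}$. Accept each independently with probability $\mathbf 1_{\mathcal G}(z)\rho(z)/\Gamma$.
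>
> **Step 4:** Report $\mu$ and the index of the first accepted candidate. If there is none, report one draw from $\tilde p$.

**Remark 1.** After passing to subsequences, Theorems 1 and 2 cover all sizes $C\le K\le e^{O(C)}$ with one exception. This is the window where $K$ is of order $C^{B+1}$ but is too small to hold $B+1$ draws. There, monotonicity places the price asymptotically between $\varepsilon_{B+1}$ and $\varepsilon_B$.

## 4 Why is Randomization Important? Finite-Alphabet Analysis

The results of this section hold for finite $C$.

### 4.1 Deterministic Rules

Top-$k$ lists, rounded probabilities and deterministically quantized embeddings of $p$ all obey the following bound.

**Theorem 3.** *Let $C\ge3$, $K\ge2$, and suppose $\gamma=\log_2K/\lfloor C/3\rfloor<1$. For every deterministic rule with $K$ levels, there are a two-point law of $p$ and a function $g$ such that $\hat Y$ is constant, while $\operatorname{Var}\{p(g)\}\ge(1-\gamma)\operatorname{Var}\{g(Y)\}>0$. Consequently,*
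$$\mathcal E_r(q)\ge\frac{1-\gamma}{r+\gamma}.$$

If $\log K=o(C)$, this bound tends to $1/r$, the price of reporting nothing. A deterministic rule needs of order $C$ bits to match what one draw achieves with $\log_2C$ bits.

### 4.2 Decoding Temperature

Suppose $K=C$ and $r=0$. A rule of finite price must give distinct outputs on the $C$ point masses, for almost every seed. We name the outputs so that the point mass at $y$ is reported as $y$, and write $Q_y(p)=\mathbb P\{q(p,U)=y\}$. Decoding at temperature $T$ means $Q_y(p)\propto p_y^{1/T}$, and $T=0$ means reporting a most likely label.

**Proposition 3.** *For every $C\ge3$, we have $\mathcal E_0^\star(C,C)=1$. Every optimal rule has $Q(p)=p$ whenever $\max_yp_y<1/2$. The price of temperature $T$ is:*

- *$C-1$, if $T=0$;*
- *between $\tfrac12\{(C-1)^{1-T}-1\}$ and $C^{1-T}$, if $0<T<1$;*
- *$1$, if $T=1$;*
- *infinite, if $T>1$.*

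The most likely label maximizes accuracy, yet it can retain only a fraction $1/C$ of the effective sample size. A random label always retains at least half.

### 4.3 Binary and Ordered Outcomes

Additional structure permits better rules than independent sampling. In the next two results, the classical arcsine scale gives explicit finite-size bounds.

**Proposition 4.** *For $C=2$ and $K\ge2$, the smallest price of a deterministic rule is*
$$\frac{\sin^2(\pi/2K)}{r+\cos^2(\pi/2K)}.$$
*It is attained by cutting the predicted probability at the points $\sin^2(j\pi/2K)$, $j=1,\dots,K-1$.*

A five-point confidence scale should thus be cut at 0.095, 0.345, 0.655 and 0.905. At $r=1/9$, its price is 0.094.

**Proposition 5.** *Put $u_j=\sin^2(j\pi/2B)$. Draw $V_j\sim\mathrm{Unif}[u_{j-1},u_j]$ independently for $j=1,\dots,B$, and report the $V_j$-quantiles of $p$. In any calibrated study where $y\mapsto e^\top\psi(x,y)$ is monotone for every $x$ and $e$,*
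$$\Sigma(X,\hat Y)\preceq\Big\{1+\frac{\sin^2(\pi/2B)}{1+r}\Big\}\Sigma(X,p).$$

The condition holds for the generalized linear models and Huber-type regressions considered by Ji et al. (2025). For these estimands, stratified draws lose only $O(B^{-2})$, with as many levels as the $B$-sample rule. We do not claim that this constant is optimal.

## 5 Conclusion

Once predictions are recalibrated, choosing a prediction becomes a problem of compression for an unknown analyst. For large label sets, independent draws from the model solve this problem until the number of bits is proportional to the number of labels. From that point on, the price is governed by the best unbiased channel.

Several limitations remain. The price is a worst case over populations and estimands, and a rule tailored to one study can do better. It is also a first-order quantity that ignores the cost of learning the recalibration. The explicit prices assume a calibrated model; without calibration we prove only Proposition 2. We do not determine the exact price in the window of Remark 1, or when $(\log K)/C\to\infty$.

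## A Proofs from Sections 2 and 3

We use the van Trees inequality in the following form (Gill and Levit, 1995). Suppose $\vartheta$ has a smooth prior density on a cube, vanishing on the boundary, with information matrix $\mathcal I_0$. Suppose the data follow a smooth model with prior-averaged Fisher information $\mathcal I$. Then every estimator $T$ satisfies
$$\mathbb E(T-c^\top\vartheta)^2\ge c^\top(\mathcal I+\mathcal I_0)^{-1}c.$$
The *cosine prior* $h^{-1}\cos^2(\pi x/2h)$ on $[-h,h]$ has information $\pi^2/h^2$.

### A.1 Proofs of Lemma 1 and Proposition 1

Fix a calibrated study and a direction $e$, and put $g_x(y)=e^\top\psi(x,y)$. By (1) and the law of total variance,
$$
\begin{aligned}
(1+r)\,e^\top\{\Sigma(X,U,\hat Y)-\Sigma(X,p)\}e&=\mathbb E\operatorname{Var}\{p(g_X)\mid X,U,\hat Y\},\\
(1+r)\,e^\top\Sigma(X,p)e&=r\tau+(1+r)v,
\end{aligned}
$$
where $\tau=\operatorname{Var}\{p(g_X)\}$ and $v=\mathbb E\operatorname{Var}_p(g_X)$. Apply the supremum in (2) conditionally on $X$, average, and use $\mathbb E\operatorname{Var}\{p(g_X)\mid X\}\le\tau$. This gives "$\le$" in (2). Conversely, every law of $p$ and every $g$ arise from a study with constant $X$ and loss $(g(Y)-\theta)^2/2$. This proves Lemma 1.

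The average of $g_X$ over $B$ draws equals $p(g_X)$ plus an uncorrelated error of variance $v/B$. The best affine predictor of $p(g_X)$ from this average has risk $\tau v/(B\tau+v)$. By Cauchy–Schwarz,
$$
\frac{\tau v}{(B\tau+v)\{(1+r)v+r\tau\}}\le\varepsilon_B. \tag{3}
$$
This proves Proposition 1. The left side of (3) tends to $\varepsilon_B$ as $v/\tau\to\sqrt{Br/(1+r)}$. ∎

### A.2 A Simulation Lemma

Let $m\ge2$ divide $L$, let $sL\le C$, and identify $[s]\times[L]$ with a subset of $[C]$. For $a\in[L]^s$, let $p_a$ be uniform on $\{(i,a_i):i\in[s]\}$.

Let $G_1,\dots,G_s:[L]\to[m]$ be independent and uniform among maps taking each value $L/m$ times. Given $G=(G_i)$ and distributions $\omega_1,\dots,\omega_s$ on $[m]$, draw the $a_i$ independently with
$$\mathbb P(a_i=l\mid G)=m\,\omega_i(G_i(l))/L.$$
Given $G$, the variables $z_i=G_i(a_i)$ are then independent with laws $\omega_i$. We regard $G$ as a function on $[C]$, extended by a constant to unused labels.

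**Lemma 2.** *Let $f:[L]^s\to[K]$, $\delta\in(0,1)$ and $B\in\mathbb N$. There are a statistic $J=J(a)$ that determines $f(a)$, sets $I_j\subseteq[s]$ with $|I_j|\le B$, and a Markov kernel with the following properties. None of these objects, nor the law of $J$, depends on $(\omega_i)$. If $m\|\omega_i\|_2^2\le1+\chi$ for all $i$, then the law of $(J,G)$ is within total variation distance*
$$
\eta=K(\delta L)^{-(B+1)}+\tfrac12\big(e^{s\delta\chi}-1\big)^{1/2}
$$
*of the law obtained by drawing $J$, drawing $z_i\sim\omega_i$ independently for $i\in I_J$, and generating $G$ from $(J,z_{I_J})$ by the kernel.*

*Proof.* We may assume $\delta L>1$. Let $\lambda$ be the uniform probability on $[L]^s$. We partition each fiber of $f$ as follows. While the remaining set $F$ has $\lambda(F)>(\delta L)^{-(B+1)}$, choose an inclusion-maximal $I$ for which some $\alpha\in[L]^I$ satisfies
$$\lambda(A)\ge\delta^{|I|}\lambda(F),\qquad A=\{a\in F:a_I=\alpha\}.$$
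Such an $I$ exists because the empty set qualifies. Declare $A$ a *regular* part and remove it from $F$.

Since $\lambda(A)\le L^{-|I|}$, we get $(\delta L)^{|I|}<(\delta L)^{B+1}$, and hence $|I|\le B$. By maximality, a uniform element of $A$ satisfies
$$
\mathbb P(a_R=\alpha')\le\delta^{|R|}\quad\text{for all }R\subseteq[s]\setminus I\text{ and all }\alpha'. \tag{4}
$$
The remainder of each fiber forms one further part, with $I=\emptyset$. These remainders have total measure at most $K(\delta L)^{-(B+1)}$. Let $J$ index the part containing $a$. The kernel draws $G$ uniformly subject to $G_i(\alpha_i)=z_i$ for $i\in I$.

Put $w_i(l)=m\,\omega_i(G_i(l))$, and write $\mathbb E_G$ for expectation over uniform $G$. The pair $(a,G)$ has density $\prod_iw_i(a_i)$ relative to the uniform law. Since $\mathbb E_Gw_i(l)=1$, the marginal law of $a$ is $\lambda$. Given a regular part $A$, the density of $G$ is
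$$
\prod_{i\in I}w_i(\alpha_i)\cdot\varrho,\qquad \varrho=\frac1{|A|}\sum_{a\in A}\prod_{i\notin I}w_i(a_i).
$$
The first factor is the density produced by the simulation. Under uniform $G$, the two factors are independent with mean one. The conditional total variation distance is therefore $\frac12\mathbb E_G|\varrho-1|$.

We have $\mathbb E_Gw_i(l)^2\le1+\chi$. For $l\ne l'$ we have $0\le\mathbb E_Gw_i(l)w_i(l')\le1$, because the $w_i(l)$ are nonnegative and exchangeable with constant sum. Let $a,a'$ be independent and uniform on $A$. Expanding the product and using (4),
$$
\mathbb E_G\varrho^2\le\mathbb E\prod_{i\notin I}\big(1+\chi\mathbf 1\{a_i=a_i'\}\big)\le(1+\chi\delta)^s.
$$
Cauchy–Schwarz gives the second term of $\eta$, and the remainders give the first. ∎

### A.3 Proof of Theorem 1

*Upper bounds.* Part (a) follows from Proposition 1. For (b), use $\lfloor(1-\epsilon)B\rfloor$ draws. The logarithm of the number of levels is then $(1-\epsilon+o(1))B\log(C/B)$, which is eventually below $\log K$. Let $\epsilon\to0$.

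*A common lower bound.* Take $m=2$ with values $\{0,1\}$, and $L=2\lfloor C/2s\rfloor$. Draw $\zeta$ from a prior on $[\frac12-h,\frac12+h]$, and let every $\omega_i$ be Bernoulli$(\zeta)$. We may then take $\chi=4h^2$. Put $\tau=\operatorname{Var}\zeta$ and $v=\mathbb E\zeta(1-\zeta)$. Let $M_B$ be the Bayes risk for estimating $\zeta$ from $B$ Bernoulli$(\zeta)$ draws.

Each value of $G$ defines a law of $p=p_a$ and a function $g=G$, with $p(g)=\bar z$. For every such value, the denominator in (2) equals
$$r(\tau+v/s)+(1+r)v(1-1/s)\le r\tau+(1+r)v.$$
The numerator, averaged over $G$, is the Bayes risk for $\bar z$ given $(G,U,\hat Y)$.

For each seed $u$, apply Lemma 2 to $f(a)=q(p_a,u)$. The simulated experiment uses at most $B$ Bernoulli draws, and the squared error of a posterior mean of $\zeta$ is at most $4h^2$. The Bayes risk for $\zeta$ given $(G,U,\hat Y)$ is therefore at least $M_B-4h^2\eta$. Since $\mathbb E(\bar z-\zeta)^2\le1/(4s)$, the triangle inequality gives, for every rule $q$,
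$$
\big[\mathcal E_r(q)\{r\tau+(1+r)v\}\big]^{1/2}\ge(M_B-4h^2\eta)_+^{1/2}-(4s)^{-1/2}. \tag{5}
$$

*Part (a).* Take $\zeta\sim\mathrm{Beta}(\kappa,\kappa)$ and $h=\frac12$. The posterior mean is affine in the sample mean, so $M_B=\tau v/(B\tau+v)$. For fixed $s$ and $\delta$, the first term of $\eta$ tends to zero because $K=o(C^{B+1})$. Let $C\to\infty$, then $\delta\to0$, then $s\to\infty$. By (5), $\liminf\mathcal E_r^\star$ is at least the left side of (3). The ratio $v/\tau=2\kappa$ is arbitrary, so $\liminf\mathcal E_r^\star\ge\varepsilon_B$.

*Part (b).* Fix $\epsilon>0$. Apply (5) with $B'=\lceil(1+\epsilon)B\rceil$ in place of $B$, with $s=\lceil B/\epsilon\rceil$, and with the cosine prior centered at $\frac12$ of half-width $h=(\epsilon B)^{-1/2}$. For fixed $\delta$,
$$(B'+1)\log(\delta L)=(1+\epsilon+o(1))B\log(C/B),$$
so the first term of $\eta$ tends to zero. Also $s\chi\to4/\epsilon^2$ and $4Bh^2=4/\epsilon$. By van Trees,
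$$M_{B'}\ge\big\{B'/(\tfrac14-h^2)+\pi^2\epsilon B\big\}^{-1}.$$
Multiply (5) by $\sqrt B$ and use $\tau+v\le\frac14$. Letting $C\to\infty$ and then $\delta\to0$ gives
$$
\liminf\big\{(1+r)B\,\mathcal E_r^\star/4\big\}^{1/2}\ge\{4+(4+\pi^2)\epsilon\}^{-1/2}-\sqrt\epsilon/2.
$$
Finally, let $\epsilon\to0$. ∎

### A.4 Proof of Proposition 2

Let $s\ge B$ be a multiple of $s_0$, and put $L=m\lfloor C/ms\rfloor$. Given $(X,Y,\omega)$, let $z\in[m]^s$ be a uniformly random sequence with empirical law $\omega$. Run the construction of Section A.2 with $\omega_i$ the point mass at $z_i$, so that $\chi=m-1$. Each value of $G$ gives a refinement.

Apply Lemma 2 conditionally on $(X,Y,\omega,z,U)$. The simulation reads at most $B$ coordinates of $z$, chosen independently of $z$. These are draws without replacement, and are within total variation $B^2/s$ of independent draws $Z_1,Z_2,\dots$ from $\omega$. For bounded $\psi$, it follows that
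$$
\mathbb E\|\psi-\mathbb E[\psi\mid X,U,\hat Y,G]\|^2\ge\mathbb E\|\psi-\mathbb E[\psi\mid X,Z_1,\dots,Z_B]\|^2-4\|\psi\|_\infty^2(\eta+B^2/s).
$$
Let $C\to\infty$, then $\delta\to0$, then $s\to\infty$. The limiting inequality extends to square-integrable $\psi$ by truncation, because the square root of each Bayes risk is 1-Lipschitz in $\psi\in L^2$. Some value of $G$ has at least the average risk, and (1) completes the proof. ∎

### A.5 Proof of Theorem 2

#### Properties of $D$

Round $\xi$ randomly and without bias to one of its two neighbors in $\{Dk^2:k=0,1,\dots\}$. Since $(x-A)(A'-x)\le x(\sqrt{A'}-\sqrt A)^2$, the conditional variance is at most $D\xi$. The output index satisfies $\mathbb Ek^2=1/D$. Write $\mathsf H$ for entropy. Gibbs' inequality gives, for all $\lambda>0$ and all $\mu$,
$$
I(\xi;\hat\xi)\le\mathsf H(k)\le\log\sum_{k\ge0}e^{-\lambda k^2}+\lambda/D.
$$
Taking $\lambda=D$ bounds this by $1+\log(1+D^{-1/2})$, which gives the first upper bound on $D(b)$. Taking $\lambda=\log(1+1/\beta)$ and $D=1/\beta$ gives a value strictly below $\log\sum_ke^{-\lambda k}+\lambda\beta=b$. A slightly smaller $D$ is then feasible for every $\mu$, so $D(b)<1/\beta$.

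For $\mu$ with support $\mathcal X$, let $\mathcal V_\mu(b)\subseteq\mathbb R_+^{\mathcal X}$ consist of the vectors that dominate the conditional variances of some unbiased channel with information at most $b$. This set is convex, because mixing unbiased channels mixes their variances and information is convex in the channel.

The set is also closed. Channels with bounded variances have a weakly convergent subsequence, and uniform integrability preserves their means. Both variance and mutual information are lower semicontinuous under weak convergence.

It follows that $D_\mu$ and $D$ are convex, so the finite function $D$ is continuous on $(0,\infty)$. If $\mathsf H(\mu)>b$, then $0\notin\mathcal V_\mu(b)$, and closedness gives $D_\mu(b)>0$.

#### Upper bound

Fix $0<\epsilon<\min(1,b/3)$ in Algorithm 1. The law $\mu$ is determined by an integer partition of $M$. There are at most $e^{\pi\sqrt{2M/3}}=e^{o(C)}$ such partitions. The rule therefore has at most $e^{o(C)}\lceil C\Gamma\rceil+C\le K$ levels for large $C$.

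Condition on Step 1, and let $Q=\bigotimes_yQ_{\xi_y}$. Under $Q$, $\log\rho$ is a sum of independent terms with total mean at most $(b-3\epsilon)C$. Each term has second moment at most $\log^2C+1$. Indeed, $dQ_x/d\bar Q\le1/\mu(x)\le C$, and $t\log^2t\le1$ on $(0,1]$. Also, $\sum_yz_y$ has mean $C$ and variance at most $D'C$. By Chebyshev's inequality, $Q(\mathcal G)\to1$ uniformly in $\tilde p$.

Each candidate is accepted with probability $Q(\mathcal G)/\Gamma$. For large $C$, all are rejected with probability at most $e^{-C/2}$. Given that some candidate is accepted, the first such has law $Q(\cdot\mid\mathcal G)$, and the analyst recovers it from $(U,\hat Y)$.

Consider the predictor $T=\sum_yz_yg_y/\sum_yz_y$. Under $Q$, the sum $\sum_yz_y\{g_y-\tilde p(g)\}$ has mean zero and variance at most $D'C\operatorname{Var}_{\tilde p}(g)$. Hence
$$
\mathbb E_Q\big[\{T-\tilde p(g)\}^2\mid\mathcal G\big]\le\frac{D'\operatorname{Var}_{\tilde p}(g)}{(1-\epsilon)^2\,C\,Q(\mathcal G)}.
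$$
If all candidates are rejected, let $T$ be the value of $g$ at the reported label. This adds at most $e^{-C/2}\operatorname{Var}_{\tilde p}(g)$ to the risk.

Given $p$, we have $\mathbb E\operatorname{Var}_{\tilde p}(g)\le\operatorname{Var}_p(g)$ and $\mathbb E\{\tilde p(g)-p(g)\}^2=\operatorname{Var}_p(g)/M$. Uniformly in $p$ and $g$, therefore,
$$
\mathbb E\big[\{T-p(g)\}^2\mid p\big]\le\frac{D'+o(1)}{(1-\epsilon)^2C}\operatorname{Var}_p(g).
$$
Apply (2), let $\epsilon\to0$, and use the continuity of $D$.

#### Lower bound

Fix rules $q=q_C$ with $K$ levels. Fix also $b'>b$, a law $\mu$ with support $\mathcal X$, and a number $0<D_0<D_\mu(b')$. We show that
$$\liminf(1+r)\,C\,\mathcal E_r(q)\ge D_0.$$
Taking the supremum over $D_0$ and $\mu$, and then letting $b'\downarrow b$, proves the theorem.

**Step 1: A least favorable weighting.** The point $(D_0x)_{x\in\mathcal X}$ lies outside the closed convex set $\mathcal V_\mu(b')$, so a linear functional separates them strictly. Its coefficients are nonnegative because the set is closed upward. By strictness, they can be perturbed to be positive. After normalization they form a law $\nu$ with support $\mathcal X$. Every unbiased channel whose information *under $\mu$* is at most $b'$ then satisfies
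$$
\mathbb E_\nu(\hat\xi-\xi)^2\ge D_0\,\mathbb E_\nu\xi. \tag{6}
$$
Choose $\alpha>0$ so small that $\alpha\nu\le\mu$ and the binary entropy $\mathsf H(\alpha)$ is less than $b'-b$. Let $\phi$ be a vector of functions forming an orthonormal basis of the mean-zero subspace of $L^2(\nu)$. Define $c$ by $x=\mathbb E_\nu\xi+c^\top\phi(x)$.

**Step 2: The populations.** Under a reference law $\mathbb P_0$, let the triples $(\xi_y,t_y,\sigma_y)$, $y\in[C]$, be i.i.d. and independent of $U$. Here $\xi_y\sim\mu$, the variable $t_y$ is Bernoulli$(\alpha\nu(\xi_y)/\mu(\xi_y))$ given $\xi_y$, and $\sigma_y$ is an independent uniform sign. Thus $\mathbb P_0(t_y=1)=\alpha$, and $\xi_y\sim\nu$ given $t_y=1$. Put
$$
p_y=\frac{\xi_y}{\sum_{y'}\xi_{y'}},\qquad g_y=t_y\sigma_y,\qquad z_y=\frac{g_y\phi(\xi_y)}{\sqrt{\alpha C}},\qquad S=\sum_yz_y,
$$
with $p$ uniform if all the $\xi_y$ vanish.

Fix $\epsilon>0$ with $b+\mathsf H(\alpha)+\epsilon\log|\mathcal X|<b'$. Draw $\vartheta$ from a product $\Pi$ of cosine priors with information matrix $\epsilon\,\mathrm{Id}$. Given $\vartheta$, tilt $\mathbb P_0$ by
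$$\Lambda_\vartheta=\prod_y(1+\vartheta^\top z_y),$$
which is a probability density for large $C$. Let $\mathbb E$ and $\|\cdot\|_2$ refer to the resulting joint law. Since $\mathbb E_0\Lambda_\vartheta^2\le e^{|\vartheta|^2}$ is bounded, convergence to zero in $L^4(\mathbb P_0)$ implies convergence to zero in $\|\cdot\|_2$.

For each value of $g$, apply (2) to the conditional law of $p$, and average over $g$. This gives
$$
\mathbb E\operatorname{Var}\{p(g)\mid g,U,\hat Y\}\le(1+r)\,\mathcal E_r(q)\,\mathbb E\,p(g^2),\qquad \mathbb E\,p(g^2)\to\alpha\,\mathbb E_\nu\xi. \tag{7}
$$

**Step 3: Decorrelating the posterior.** Steps 3 and 4 take place under $\mathbb P_0$. For $R\subseteq[C]$, let $F_R=(U,\hat Y,t,\xi_R)$. The potential $C^{-1}\sum_y\mathsf H(\xi_y\mid F_R)$ lies in $[0,\log|\mathcal X|]$. Adding a uniformly chosen index to $R$ lowers it, on average, by
$$C^{-2}\sum_{y,y'}I(\xi_y;\xi_{y'}\mid F_R).$$
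Add indices greedily $\lfloor\sqrt C\rfloor$ times. At some stage we obtain a set with $|R|\le\sqrt C$ for which $F=F_R$ satisfies
$$
C^{-2}\sum_{y,y'}I(\xi_y;\xi_{y'}\mid F)\le\log|\mathcal X|/\lfloor\sqrt C\rfloor. \tag{8}
$$
Define
$$\bar\phi_y=t_y\,\mathbb E_0[\phi(\xi_y)\mid F],\qquad\Omega=\frac1{\alpha C}\sum_y\mathbb E_0\big[\bar\phi_y\bar\phi_y^\top\big].$$

**Step 4: Extracting an unbiased channel.** Let $F^{-y}$ be $F$ with $t_y$ removed. Consider the channel that, on input $x$, picks $y$ uniformly and outputs $(y,F^{-y})$ drawn conditionally on $\xi_y=x$. The $\xi_y$ are independent of each other and of $U$. The information of this channel under $\mu$ is therefore at most
$$
\frac1C\sum_yI(\xi_y;F)\le\frac1CI(\xi_1,\dots,\xi_C;F)\le\frac{\log K+C\,\mathsf H(\alpha)+|R|\log|\mathcal X|}{C}.
$$
Given $\xi_y$, the variable $t_y$ is independent of $F^{-y}$. Feeding the channel the input law $\nu$ thus amounts to conditioning on $t_y=1$. Under $\nu$, the posterior mean of $\phi(\xi)$ consequently has second-moment matrix $\Omega$.

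Modify the channel so that, with probability $\epsilon/(1+\epsilon)$, it reveals its input instead. For large $C$, its information under $\mu$ is at most $b'$. The new posterior mean $\bar\phi$ under $\nu$ has second-moment matrix $\Omega_\epsilon=(\Omega+\epsilon\,\mathrm{Id})/(1+\epsilon)$. Set
$$\hat\xi=\mathbb E_\nu\xi+c^\top\Omega_\epsilon^{-1}\bar\phi.$$
Under $\nu$, the error $\hat\xi-\xi$ is orthogonal to $1$ and to $\phi(\xi)$. These span all functions on $\mathcal X$, so $\hat\xi$ is unbiased at every input. Its mean squared error under $\nu$ is $c^\top\Omega_\epsilon^{-1}c-|c|^2$. By (6),
$$
c^\top(\Omega+\epsilon\,\mathrm{Id})^{-1}c\ge\frac{|c|^2+D_0\mathbb E_\nu\xi}{1+\epsilon}. \tag{9}
$$

**Step 5: The analyst's information about $\vartheta$.** Put $u_y=t_y\vartheta^\top\phi(\xi_y)/\sqrt\alpha$ and $\bar u=\mathbb E_0[u\mid F]$. These have uniformly bounded entries. Under $\mathbb P_0$, the signs $\sigma$ are independent of $(\xi,F)$. The likelihood ratio of $(F,\sigma)$ at $\vartheta$ is
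$$\bar\Lambda_\vartheta=\mathbb E_0\Big[\prod_y\big(1+\sigma_yu_y/\sqrt C\big)\,\Big|\,F,\sigma\Big].$$
We compare it with the probability density $\tilde\Lambda_\vartheta=\prod_y(1+\sigma_y\bar u_y/\sqrt C)$.

Let $u'$ be a copy of $u$ that is conditionally independent given $F$. Average over the signs, and use $\prod_y(1+u_yu_y'/C)=e^{\langle u,u'\rangle/C}+O(1/C)$ together with its analogues for $\bar u$. This gives
$$
\mathbb E_0(\bar\Lambda_\vartheta-\tilde\Lambda_\vartheta)^2=\mathbb E_0\Big[e^{\langle u,u'\rangle/C}-2e^{\langle u,\bar u\rangle/C}+e^{\langle\bar u,\bar u\rangle/C}\Big]+O(1/C).
$$
The three exponents are bounded and have the same conditional mean given $F$. Their conditional variances are at most a constant times
$$C^{-2}\sum_{y,y'}|\operatorname{Cov}_0(u_y,u_{y'}\mid F)|.$$
By Pinsker's inequality, Jensen's inequality and (8), this quantity tends to zero in mean. The two experiments are therefore within $o(1)$ in total variation, uniformly over the support of $\Pi$.

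Under $\tilde\Lambda_\vartheta$, the law of $F$ does not depend on $\vartheta$. Given $F$, the signs are independent with means $\vartheta^\top\bar\phi_y/\sqrt{\alpha C}$. The Fisher information is thus $\Omega+O(1/C)$.

Since $\vartheta$ is bounded, Bayes risks in the two experiments differ by $o(1)$. Also, $(g,U,\hat Y)$ is a function of $(F,\sigma)$. By van Trees and (9), every estimator $T=T(g,U,\hat Y)$ satisfies
$$
\mathbb E(T-c^\top\vartheta)^2\ge\frac{|c|^2+D_0\mathbb E_\nu\xi}{1+\epsilon}-o(1). \tag{10}
$$

**Step 6: From $\vartheta$ to $p(g)$.** Let $T$ be square integrable. Put $\Delta=T-c^\top\vartheta$ and $Z=c^\top\nabla_\vartheta\log\{\Pi(\vartheta)\Lambda_\vartheta\}$. Integration by parts gives $\mathbb E[\Delta Z]=|c|^2$. The Fisher information of $\Lambda_\vartheta$ is $\mathrm{Id}+o(1)$, so $\mathbb EZ^2=(1+\epsilon)|c|^2+o(1)$. By (10) and $1/(1+\epsilon)\ge1-\epsilon$,
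$$
\mathbb E(\Delta-Z)^2=\mathbb E\Delta^2-(1-\epsilon)|c|^2+o(1)\ge\frac{D_0\mathbb E_\nu\xi}{1+\epsilon}-o(1).
$$
Next,
$$\nabla\log\Lambda_\vartheta=S-\Big(\sum_yz_yz_y^\top\Big)\vartheta+O(C^{-1/2}),$$
and $\sum_yz_yz_y^\top\to\mathrm{Id}$ in $L^4(\mathbb P_0)$. So $\Delta-Z$ differs from $T-c^\top S-c^\top\nabla\log\Pi$ by $o(1)$ in $\|\cdot\|_2$. Therefore
$$
\|T-c^\top S\|_2\ge\Big(\frac{D_0\mathbb E_\nu\xi}{1+\epsilon}\Big)^{1/2}-\sqrt\epsilon\,|c|-o(1). \tag{11}
$$

Let $\bar\xi=C^{-1}\sum_y\xi_y$ and $a(g)=(\alpha C)^{-1/2}\,\mathbb E_\nu\xi\sum_yg_y$. Then
$$c^\top S+a(g)=\sqrt{C/\alpha}\;\bar\xi\,p(g).$$
We claim that $\sqrt C(1-\bar\xi)\,p(g)\to0$ in $L^4(\mathbb P_0)$. Indeed, $\mathbb E_0[p(g)^4\mid\xi,t]\le3(\sum_yp_y^2)^2$, which is $O(C^{-2})$ on $\{\bar\xi\ge\frac12\}$. The complementary event has exponentially small probability, and $\mathbb E_0(1-\bar\xi)^4\to0$.

Now take $T=\sqrt{C/\alpha}\,\mathbb E[p(g)\mid g,U,\hat Y]-a(g)$. By the claim,
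$$
\|T-c^\top S\|_2=\Big[\frac C\alpha\,\mathbb E\operatorname{Var}\{p(g)\mid g,U,\hat Y\}\Big]^{1/2}+o(1).
$$
Combining this with (7) and (11) gives
$$
\liminf\big\{(1+r)\,C\,\mathcal E_r(q)\,\mathbb E_\nu\xi\big\}^{1/2}\ge\Big(\frac{D_0\mathbb E_\nu\xi}{1+\epsilon}\Big)^{1/2}-\sqrt\epsilon\,|c|.
$$
Neither $\nu$ nor $c$ depends on $\epsilon$, and $\mathbb E_\nu\xi>0$. Letting $\epsilon\to0$ completes the proof. ∎

## B Proofs from Section 4

### B.1 Proof of Theorem 3

We use the following theorem of Katona (1964). If any two members of a family $\mathcal A$ of $s$-sets share at least $t$ elements, where $1\le t\le s$, then at least $|\mathcal A|$ sets of size $s-t$ are contained in members of $\mathcal A$. For subsets of $[C]$, this gives $|\mathcal A|\le\binom C{s-t}$.

Take $s=\lfloor C/3\rfloor$ and $t=\lceil\log_2K\rceil\le s$. Apply the rule to the uniform distributions on $s$-sets. Some output is shared by at least $\binom Cs/K$ sets, whereas
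$$
\binom C{s-t}\Big/\binom Cs=\prod_{i=0}^{t-1}\frac{s-i}{C-s+i+1}<2^{-t}\le\frac1K.
$$
Hence two sets $A,A'$ with the same output satisfy $\gamma'=|A\cap A'|/s\le(t-1)/s\le\gamma$.

Let $p$ be uniform on $A$ or on $A'$, with probability $\frac12$ each, and let $g=\mathbf 1_A-\mathbf 1_{A'}$. Then $\operatorname{Var}\{p(g)\}=(1-\gamma')^2$ and $\operatorname{Var}\{g(Y)\}=1-\gamma'$. The ratio in (2) equals $(1-\gamma')/(r+\gamma')$, which is at least $(1-\gamma)/(r+\gamma)$. ∎

### B.2 Proof of Proposition 3

Suppose two point masses share an output with positive probability. A population supported on them makes the denominator of (2) zero and, for a suitable $g$, the numerator positive. The price is then infinite. Otherwise, name the outputs as in Section 4.2. We claim that
$$
\mathcal E_0(q)=\sup_{p,g}\frac{\sum_yQ_y(p)\{g_y-p(g)\}^2}{\operatorname{Var}_p(g)}. \tag{12}
$$
Predicting $p(g)$ by $g(\hat Y)$ gives "$\le$". For "$\ge$", put mass $t$ on a given $p$ and mass $w=(1-t)/C$ on each point mass. The numerator of (2) is $tw/(t+w)$ times that of (12), and its denominator is $t\operatorname{Var}_p(g)$. Let $t\to0$.

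For $g=\mathbf 1_{\{y\}}$ and $0<p_y<1$, the ratio in (12) is
$$
\frac{Q_y(1-p_y)}{p_y}+\frac{(1-Q_y)p_y}{1-p_y}=1+\frac{(Q_y-p_y)(1-2p_y)}{p_y(1-p_y)}. \tag{13}
$$
Taking $p_y=\frac12$ shows that the price is at least one, and $Q(p)=p$ attains this value. Price one forces $Q_y\le p_y$ whenever $p_y<\frac12$; for $p_y=0$ this follows directly from (12). If all coordinates are below $\frac12$, summing over $y$ gives $Q(p)=p$.

*The case $T=0$.* Cauchy–Schwarz gives $\{g_y-p(g)\}^2\le(1/p_y-1)\operatorname{Var}_p(g)$, and the reported label has $p_y\ge1/C$. By (13), the resulting bound $C-1$ is attained at the uniform distribution. If ties are broken at random, perturb $p$ slightly to get the same supremum.

*The case $0<T<1$.* Put $Z=\sum_yp_y^{1/T}$. Then $Z\ge C^{1-1/T}$ and $p_y\le Z^T$, so $Q_y\le Z^{-T}p_y\le C^{1-T}p_y$. This gives the upper bound. For the lower bound, take $p_1=(C-1)^{T-1}$ with the other coordinates equal. Then $Q_1\ge\frac12$, and (13) applies.

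*The case $T>1$.* Here $Q_1/p_1\to\infty$ as $p_1\to0$, so (13) is unbounded. ∎

### B.3 Proofs of Propositions 4 and 5

Let $A=\sin^2\varphi$ and $A'=\sin^2\varphi'$, with $0\le\varphi<\varphi'\le\pi/2$. By Cauchy–Schwarz and its equality case,
$$
\sup_{0<x<1}\frac{(x-A)(A'-x)}{x(1-x)}=1-\inf_{0<x<1}\Big\{\frac{AA'}x+\frac{(1-A)(1-A')}{1-x}\Big\}=\sin^2(\varphi'-\varphi). \tag{14}
$$

*Proposition 4.* Code $Y\in\{0,1\}$ and identify $p$ with the probability of $Y=1$. It suffices to take $g(y)=y$ in (2). Put $\kappa=\sin^2(\pi/2K)$.

A variable in $[A,A']$ with mean $x$ has variance at most $(x-A)(A'-x)$, with equality when it is supported on the endpoints. For the stated rule, (14) therefore bounds the numerator of (2) by $\kappa\,\mathbb E\operatorname{Var}(Y\mid\hat Y)$. The denominator equals $r\operatorname{Var}(Y)+\mathbb E\,p(1-p)$, which is then at least $(r+1-\kappa)\,\mathbb E\operatorname{Var}(Y\mid\hat Y)$. This proves the upper bound.

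Any deterministic rule gives the same output at two of the $K+1$ points $\sin^2(j\pi/2K)$, $j=0,\dots,K$. By (14), the supremum of $\operatorname{Var}(p)/\operatorname{Var}(Y)$ over laws on these two points is at least $\kappa$. Since $\hat Y$ is constant under these laws, the price is at least $\kappa/(r+1-\kappa)$. ∎

*Proposition 5.* Fix $p$ and a monotone $g$, which we may take to be nondecreasing. The composition of $g$ with the quantile function of $p$ equals, almost everywhere, a constant plus $\sum_k\lambda_k\mathbf 1\{u>x_k\}$, where $\lambda_k\ge0$ and $0<x_k<1$. Thus $\operatorname{Var}_p(g)$ is the quadratic form in $\lambda$ with kernel $x(1-x')$ for $x\le x'$.

The predictor $T=\sum_j(u_j-u_{j-1})\,g(\hat Y_j)$ is unbiased for $p(g)$. Its variance is the quadratic form whose kernel is $(x-u_{j-1})(u_j-x')$ when $x\le x'$ both lie in $[u_{j-1},u_j]$, and zero otherwise. Since $(x-u_{j-1})/x$ is nondecreasing in $x$, (14) gives
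$$
\frac{(x-u_{j-1})(u_j-x')}{x(1-x')}\le\frac{(x'-u_{j-1})(u_j-x')}{x'(1-x')}\le\sin^2(\pi/2B).
$$
The $\lambda_k$ are nonnegative, so $\operatorname{Var}(T\mid p)\le\sin^2(\pi/2B)\operatorname{Var}_p(g)$. Apply this with $g=g_X$ in the two identities of Section A.1, which also hold with $U$ omitted. ∎
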